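# How Long Does a Data Subset Last? Tight Bounds for Adaptive Subset Selection in Nonconvex Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive data selection trains a model on a small weighted subset and replaces that subset from time to time. Its savings depend on how rarely the replacement is needed. We determine this, up to logarithmic factors, for gradient descent on smooth nonconvex losses. Let $d$ be the number of parameters, $k>d$ the subset size, and $T=L\Delta/\epsilon^2$ the order of the number of steps that full training needs to reach an $\epsilon$-stationary point. The optimal number of selections is $T$ for deterministic rules that see only the past, $T(d/k)^{1/2}$ for randomized rules that see only the past, and $T(d/k)^{3/2}$ for unrestricted rules. Gradient matching over random mini-batches attains the second rate. The third is attained by a subset that matches the full gradient along its *own* future trajectory, which we obtain from Brouwer's theorem and a continuous sparsification lemma. In particular, one fixed weighted subset of $\tilde O(d\epsilon^{-4/3})$ examples always suffices for training, and this size is optimal. Both uniform sampling and reproducing the full-data trajectory give only $\tilde O(d\epsilon^{-2})$.

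## 1 Introduction

Training on a subset is a direct way to reduce the cost of learning from a large dataset. GRAD-MATCH (Killamsetty et al., 2021a) chooses weighted examples whose gradient agrees with the full gradient at the current parameters. It trains on them for $R$ epochs and then chooses again. Every selection reads the whole dataset, so the method saves work only if $R$ is large.

The convergence bound for GRAD-MATCH concerns convex losses, and it is useful when the matching error stays small throughout training. The algorithm controls this error only at the moment of selection, and its intended use is nonconvex. This leaves a basic question open: *for how many steps can a subset of a given size stand in for the full data?*

### 1.1 Contributions of this work

**A tight trade-off between subset size and reselection.** We answer the question for three classes of selection rules (Section 2). A rule is *causal* if it sees the losses only at parameters that training has already visited. Up to logarithmic factors, the answers are as follows.

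| Selection rule | Steps of progress per selection | Attained by |
|---|---|---|
| Deterministic causal | $1$ | matching at every step |
| Randomized causal | $(k/d)^{1/2}$ | per-batch matching |
| Unrestricted | $(k/d)^{3/2}$ | self-consistent matching |

**A guarantee for per-batch matching with stale subsets.** Killamsetty et al. introduced selection among mini-batches to make selection faster. We show that it also makes the subset last (Section 3.1). With random batches of size $B$, every matching by nonnegative weights of small norm remains usable for about $\sqrt B$ steps. No causal rule improves on the resulting trade-off by more than logarithmic factors.

**The optimal size of a static subset.** Matching the full-data trajectory with Carathéodory's theorem gives about $k/d$ steps per subset. A subset that is allowed to leave this trajectory can last for $(k/d)^{3/2}$ steps (Section 3.2). Hence about $dT^{2/3}$ examples suffice for the whole run. The number of examples and the size of their gradients enter this bound only through logarithms.

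**Lower bounds for every rule.** One construction gives all three lower bounds (Section 4). It makes gradient descent measure how the subset differs from the data and then fall into a well that the full loss does not have.

### 1.2 Related work

CRAIG (Mirzasoleiman et al., 2020), GLISTER (Killamsetty et al., 2021b) and GRAD-MATCH select subsets using current gradients. AdaCore (Pooladzandi et al., 2022) adds curvature information. CREST (Yang et al., 2023) treats nonconvex losses and reselects when a local quadratic model stops being accurate. We know of no earlier matching bounds on the number of reselections for nonconvex losses.

For static selection, Hanneke et al. (2025) show that $d+1$ weighted examples preserve the minimizer of strictly convex losses. Inane et al. (2026) study static selection against a full-data reference trajectory, and Cazenavette et al. (2022) match such trajectories with synthetic data. Uniform convergence of gradients (Mei et al., 2018) gives the benchmark $\tilde O(d/\epsilon^2)$ for a random subset.

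Our proofs borrow several ideas. Descent on a surrogate with the correct gradient and similar curvature appears in Shamir et al. (2014) and Chayti and Karimireddy (2024). The sparsification step adapts the Gaussian projection argument of Rothvoss (2017), with multiplicative updates as in Reis and Rothvoss (2020). The lower bound draws on the overfitting constructions of Feldman (2016), Amir et al. (2021) and Schliserman et al. (2025), and on random Fourier features (Rahimi and Recht, 2007). The new ingredients are the fixed-point construction, the continuous dependence that it requires, and a smooth trap that withstands a selector who knows the whole instance.

## 2 Reselection through the lens of nonconvex optimization

**Notation.** An *instance* consists of losses $f_1,\dots,f_n:\mathbb R^d\to\mathbb R$ and a starting point $\theta_0$. Each $f_i$ is $G$-Lipschitz and has an $L$-Lipschitz gradient. The full loss $F=\frac1n\sum_i f_i$ satisfies $F(\theta_0)-\inf F\le\Delta$.

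Let $\mathcal W_k$ be the set of probability vectors in $\mathbb R^n$ with at most $k$ nonzero entries, and let $\bar w$ be the uniform vector. Write
$$F_w=\sum_i w_if_i,\qquad \mathrm{Err}(w,\theta)=\|\nabla F_w(\theta)-\nabla F(\theta)\|.$$
For a target $\epsilon\le G$, put
$$T=L\Delta/\epsilon^2,\qquad P=(10ndTG/\epsilon)^2,\qquad \ell=\log P,$$
and assume $T\ge1$. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\ell$. The letters $c,C$ denote positive absolute constants, which may change between occurrences.

**Adaptive data subset selection.** A run consists of one or more rounds. In each round a rule picks $w\in\mathcal W_k$, and training makes any finite number of updates
$$\theta_{t+1}=\theta_t-\eta_t\nabla F_w(\theta_t),\qquad 0<\eta_t\le 1/L.$$
This is the gradient descent framework of Killamsetty et al. (2021a), with the normalized weights used in their proofs. The rule also chooses the step sizes and the end of each round. The run *succeeds* if some iterate has $\|\nabla F(\theta_t)\|\le\epsilon$.

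A *causal* rule bases its decisions on the values and gradients of all $n$ losses at all iterates so far. An *unrestricted* rule knows the whole instance. Let $N_{\rm det}$, $N_{\rm rand}$ and $N_{\rm any}$ be the smallest numbers of rounds with which a deterministic causal, randomized causal or unrestricted rule succeeds on every instance. A randomized rule must succeed with probability at least $1/2$.

**Convergence analysis.** The main result determines all three quantities.

**Theorem 1.** *Suppose $C\log k\le d<k\le n/32$ and $G\ge C\epsilon\sqrt{k/d}\,\log k$. Then*
$$N_{\rm det}=\Theta(T),\qquad N_{\rm rand}=\tilde\Theta\Big(1+T\,(d/k)^{1/2}\Big),\qquad N_{\rm any}=\tilde\Theta\Big(1+T\,(d/k)^{3/2}\Big).$$

Up to logarithms, the condition on $G$ excludes only the case in which one uniformly random subset already suffices. Taking a single round gives the optimal size of a static subset.

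**Corollary 2.** *Let $k_*=d\min\{T^{2/3},\,G^2/\epsilon^2\}$.*

1. *If $k\ge Ck_*\ell^3$, every instance has a $w\in\mathcal W_k$ such that gradient descent on $F_w$ with step $1/L$ succeeds within $\lceil4T\rceil$ steps.*
2. *If $C\log k\le d<k\le n/32$ and $k\le ck_*/\ell^2$, there is an instance on which no fixed $w\in\mathcal W_k$ succeeds in any number of steps.*

Both statements are proved in Appendix B.7.

## 3 Two optimal selection rules

Both rules use step size $1/L$ and run for $M=\lceil4T\rceil$ steps. They achieve
$$\frac1M\sum_{t<M}\|\nabla F(\theta_t)\|^2\le\epsilon^2, \tag{1}$$
which is the guarantee of full gradient descent up to a constant factor in the number of steps.

### 3.1 Per-batch gradient matching

**Algorithm 1.** The parameters are a batch size $B$ and an interval $R$.

1. Shuffle the data once, uniformly at random, and cut it into batches of predetermined sizes between $B$ and $2B$.
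2. Every $R$ steps, choose any probability vector $\lambda$ on the batches such that
$$\mathrm{Err}(w,\theta_t)\le\epsilon/20,\qquad \|\lambda\|^2\le 1/(d+1),$$
where $w$ spreads the weight $\lambda_b$ evenly over batch $b$.
3. Run gradient descent on $F_w$ until the next selection.

**Theorem 3.** *Let $n\ge2B(d+1)$ and $R=\max\{1,\lfloor c\sqrt{B/\ell}\rfloor\}$. Linear programming always finds a valid $\lambda$ that uses at most $4B(d+1)$ examples. With probability at least $1-1/P$ over the shuffle, (1) holds for every sequence of valid choices.*

The proof is in Appendix B.2. The choice in step 2 may even be adversarial, because there are too few choices of batches to distort the curvature by much.

### 3.2 Self-consistent gradient matching

Matching the gradient at one checkpoint costs $d$ linear constraints. A subset of size $k$ can therefore afford about $k/d$ checkpoints. If it also has the curvature of a random sample, each checkpoint protects about $\sqrt{k/d}$ steps. The product is $(k/d)^{3/2}$.

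The difficulty is the location of the checkpoints. Nonconvex dynamics can amplify a small error exponentially, so training on the subset may never come near the checkpoints of the full-data run. We instead require the weights to match at the checkpoints that *they themselves* generate.

**Theorem 4.** *Let $k\ge Cd\ell^3$ and $R=\lceil c\,(k/d)^{3/2}\ell^{-7/2}\rceil$. Every instance has a run that uses weights in $\mathcal W_k$, changes them only every $R$ steps, and satisfies (1).*

We find the weights as a fixed point of the map from checkpoints to weights and back to checkpoints. For this, sparse weights must depend continuously on the checkpoints, although their support has to change. For a finite set $\Phi=-\Phi\subset[-1,1]^n$, write $\|v\|_\Phi=\max_{\varphi\in\Phi}\langle\varphi,v\rangle$.

**Lemma 5 (Continuous sparsification).** *Let $P\ge n$, and let $Z\subset\mathbb R^D$ be a compact subset of a ball of radius $P$. Let $A:Z\to\mathbb R^{D\times n}$ be bounded by $P$ and $P$-Lipschitz in operator norm. Let $H\ge\max\{1,\log|\Phi|\}$, and suppose $k\ge\max\{H,\,CD\log n\log P\}$. Then there is a continuous map $w:Z\to\mathcal W_k$ such that, for all $z\in Z$,*
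$$\|A(z)(w(z)-\bar w)\|\le 1/P,\qquad \|w(z)-\bar w\|_\Phi\le C\log n\,\sqrt{H/k}.$$

The second bound does not involve $D$, which is what lets the two gains multiply. The proofs are in Appendices B.3 and B.4.

### 3.3 Connections to existing work

The two conditions in Algorithm 1 correspond to the two terms of the per-batch GRAD-MATCH objective: the matching error and the ridge penalty. Killamsetty et al. motivate that penalty as protection against overfitting between selections. Theorem 3 makes this precise. It applies to the output of orthogonal matching pursuit whenever that output meets the conditions of step 2. We do not claim that it always does.

Any deterministic per-example rule with weights in $\mathcal W_k$ falls under the bound $N_{\rm det}=\Theta(T)$, even if it matches exactly. Thus random batching gives a polynomial worst-case advantage over such rules.

## 4 Limits on reusing a subset

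**Theorem 6.** *Let $\bar d=\min\{d,k\}$. Suppose $2\le k\le n/32$, $\bar d\ge C\log k$ and $G\ge C\epsilon\sqrt{k/\bar d}\,\log k$. Then*
$$N_{\rm det}\ge cT,\qquad N_{\rm rand}\ge\frac{cT(\bar d/k)^{1/2}}{\log k},\qquad N_{\rm any}\ge\frac{cT(\bar d/k)^{3/2}}{\log^2k\,\log n}.$$

This includes the overparameterized case $k\le d$. There, even a rule that knows the future can guarantee only polylogarithmically many steps of progress per selection.

The proof reduces training to a balancing game. The *imbalance* of $w$ under a labeling $h:[n]\to[q]$ is
$$\mathrm{imb}_h(w)=\sum_{b=1}^q\Big|\sum_{i:h(i)=b}(w_i-1/n)\Big|.$$

**Lemma 7 (Traps).** *There is an absolute constant $K$ with the following property. Let $q\ge2$, $\tau\in(0,1]$ and $a=K^2/\tau+\log q$. Suppose $d\ge Cq\log(qa)$, $G\ge C\epsilon a$ and $J=\lfloor cT/a\rfloor\ge1$. Write $x$ for the first coordinate of $\theta$. There are levels $0=x_1<\dots<x_{J+1}$ such that any labelings $h_1,\dots,h_J:[n]\to[q]$ define an instance, with $\theta_0=0$, satisfying the following.*

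1. *$\|\nabla F\|>\epsilon$ wherever $x\le x_{J+1}$.*
2. *On a neighborhood of $\{x\le x_j\}$, the losses do not depend on $h_j,\dots,h_J$.*
3. *In any run, a round that starts with $x\le x_j$ and uses weights with $\mathrm{imb}_{h_j}(w)\ge\tau$ keeps $x<x_{j+1}$.*

With $q\approx d$ random labels, a subset of size $k$ has imbalance at least about $\sqrt{d/k}$. Each trap then consumes about $\sqrt{k/d}$ of the $T$ available steps. A causal rule passes only a constant number of traps per round on average. An unrestricted rule has enough freedom to balance only about $k/d$ labelings at once. The proofs are in Appendices B.5 and B.6.

## 5 Conclusions

In smooth nonconvex training, the life of a subset is governed by $k/d$. The exponent is $0$, $1/2$ or $3/2$, according to whether the selector has only the past, also has randomness, or knows the future.

These are worst-case results about stationarity, for full gradient steps on the subset. They do not cover last-layer approximations, momentum or test accuracy. Theorem 4 is an existence result. Whether a self-consistent subset can be computed in polynomial time remains open.

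# Appendix

## A Summary of notation

| Symbol | Meaning |
|---|---|
| $n,\ d,\ k$ | number of examples, dimension, subset size |
| $L,\ G,\ \Delta,\ \epsilon$ | smoothness, Lipschitz constant, initial gap, target |
| $T,\ M$ | $L\Delta/\epsilon^2$ and $\lceil4T\rceil$ |
| $P,\ \ell$ | $(10ndTG/\epsilon)^2$ and $\log P$ |
| $\mathcal W_k,\ \bar w$ | $k$-sparse probability vectors, uniform weights |
| $a\circ x$ | coordinatewise product of two vectors |

The sets $\Omega$ and $\Phi$ are defined in B.1. Other symbols are local to their subsection.

## B Proofs of the technical results

### B.1 Descent between two checkpoints

For all upper bounds we rescale so that $L=\epsilon=1$, and hence $\Delta=T$. The first $M$ steps of any run stay in the closed ball $\Omega$ of radius $MG$ around $\theta_0$.

Fix a $\frac1{100}$-net of $\Omega$ and a $\frac12$-net of the unit sphere. Let $\Phi\subset[-1,1]^n$ consist of the vectors
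$$\pm\Big(\frac{\langle v,\nabla f_i(\theta)-\nabla f_i(\theta')\rangle}{\|\theta-\theta'\|}\Big)_{i\le n},$$
with $\theta\ne\theta'$ in the first net and $v$ in the second. Standard volume bounds give nets with $\log|\Phi|\le Cd\ell$.

**Lemma 8.** *Let $w$ be a probability vector, and let $\theta_t,\dots,\theta_{t+r}\in\Omega$ be generated by unit steps on $F_w$. Suppose $\mathrm{Err}(w,\theta_t)\le1/20$, and either $r=1$ or $\|w-\bar w\|_\Phi\le1/(8r)$. Then*
$$F(\theta_{t+r})\le F(\theta_t)-\frac13\sum_{s=t}^{t+r-1}\|\nabla F(\theta_s)\|^2+\frac r{50}.$$

*Proof.* Put $e=\nabla F_w-\nabla F$, which is 2-Lipschitz. Smoothness of $F$ gives
$$F(\theta_{s+1})\le F(\theta_s)-\tfrac12\|\nabla F(\theta_s)\|^2+\tfrac12\|e(\theta_s)\|^2. \tag{2}$$

Let $r>1$. At net points, $\|e(\theta)-e(\theta')\|\le\|\theta-\theta'\|/(4r)$. Therefore
$$\|e(\theta)-e(\theta')\|\le\frac{\|\theta-\theta'\|}{4r}+\frac1{20}\qquad\text{for all }\theta,\theta'\in\Omega.$$
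For $t\le s<t+r$ it follows that
$$\|e(\theta_s)\|\le\frac1{4r}\sum_{s'=t}^{t+r-1}\|\nabla F_w(\theta_{s'})\|+\frac1{10}.$$
This inequality also holds when $r=1$.

Let $E^2$ and $\Gamma^2$ be the sums of $\|e(\theta_s)\|^2$ and $\|\nabla F(\theta_s)\|^2$ over these $s$. Cauchy–Schwarz gives $E\le(\Gamma+E)/4+\sqrt r/10$, so $E^2\le\frac29\Gamma^2+\frac8{225}r$. Summing (2) finishes the proof. ∎

If the first $M$ steps split into segments that satisfy the lemma, the left side of (1) is at most $3T/M+3/50<1$. So (1) holds.

### B.2 Proof of Theorem 3

**Feasibility.** Consider the probability vectors $\lambda$ with $\mathrm{Err}(w,\theta_t)=0$ and all entries at most $1/(d+1)$. This polytope contains $\lambda_b=|b|/n$, and each of its points has $\|\lambda\|^2\le1/(d+1)$.

There are $d+1$ equality constraints, so a vertex has at most $d+1$ entries strictly between the bounds. At most $d+1$ entries equal the upper bound. A vertex therefore uses at most $2(d+1)$ batches.

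**Curvature.** Fix $\varphi\in\Phi$. Let $X_b$ be its mean on batch $b$ minus its overall mean. The entries of a uniformly permuted vector are negatively associated (Joag-Dev and Proschan, 1983), so Hoeffding's bound applies to their nonnegative combinations. Thus every nonnegative unit vector $\nu$ satisfies
$$\Pr(\langle\nu,X\rangle>t)\le e^{-Bt^2/2}.$$

For each set of at most $d+1$ batches, take a $\frac12$-net of the nonnegative unit vectors supported there. These nets have at most $(5n+5)^{d+1}$ points in total. Let $Y$ be the Euclidean norm of the $d+1$ largest positive parts of the $X_b$. Then $Y\le2\max_\nu\langle\nu,X\rangle$, where $\nu$ ranges over the nets. A union bound shows that, with probability at least $1-1/P$, we have $Y\le C\sqrt{d\ell/B}$ for every $\varphi\in\Phi$.

Every remaining $X_b$ is at most $Y/\sqrt{d+1}$. Hence all valid $\lambda$ satisfy
$$\langle\varphi,w-\bar w\rangle=\sum_b\lambda_bX_b\le\|\lambda\|Y+\frac Y{\sqrt{d+1}}\le C\sqrt{\ell/B}.$$
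For small $c$, Lemma 8 applies to each round. ∎

### B.3 Proof of Lemma 5

If $k\ge n$, take $w=\bar w$. Otherwise $P\ge n>k$ are all larger than a suitable absolute constant. Append the all-ones row to $A(z)$. The new matrix has $D+1$ rows and norm at most $2P$.

Let $\delta$ be a small absolute constant. The constant $C$ in the hypothesis is chosen after $\delta$. Put
$$\mu=\sqrt{H/k}\le1,\qquad b=\frac4{\delta k}\le 1,\qquad \rho(t)=\max\{0,\min(t,2b-t)\},$$
$$\psi(v)=\frac1k\log\Big(\frac1{|\Phi|}\sum_{\varphi\in\Phi}e^{k\langle\varphi,v\rangle}\Big).$$
The function $\psi$ is convex, and it is nonnegative because $\Phi$ is symmetric. It satisfies
$$\|v\|_\Phi-\mu\le\psi(v)\le\|v\|_\Phi,\qquad\|\nabla\psi\|\le\sqrt n,\qquad\|\nabla^2\psi\|\le kn.$$

**The procedure.** Start from $w=\bar w$. Let $s$ run through $n,(1-\delta)n,(1-\delta)^2n,\dots$ as long as $s>k/2$. At each of these $O(\log n)$ levels, draw a fresh standard Gaussian $g\in\mathbb R^n$, *shared by all $z$*. Set $a_i=\rho(w_i)$, and let $x$ minimize
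$$Q(x)=\tfrac12\|x-g\|^2+\frac{\delta s}{\mu}\psi(a\circ x)+P^{10}\|A(z)(a\circ x)\|^2$$
subject to $x_i\ge-1$ for all $i$. Replace $w$ by $w+a\circ x$, which is nonnegative. Call the final vector $\tilde w(z)$.

**One level at a fixed $z$.** Let $I=\{i:a_i>0\}$. Weights outside $I$ never change again, and the minimization separates, so we work in $\mathbb R^I$. Suppose $|I|\le s$ and $\sum_iw_i\le2$. We claim that, with probability at least $1-3e^{-cs}$, the next set $I$ has size at most $(1-\delta)s$ and
$$\|a\circ x\|_\Phi\le2\mu/\delta,\qquad\|A(z)(a\circ x)\|\le P^{-9/2}. \tag{3}$$

Except with probability $e^{-cs}$, we have $\|g_I\|^2\le2s$. Then $Q(x)\le Q(0)\le s$, which gives (3).

For the size bound we may assume $|I|\ge s/2$. For $S\subseteq I$, let $V_S$ be the minimum of $2Q$ when the constraint $x_i\ge-1$ is imposed only for $i\in S$. Since $\Pr(g_i\le-2)>0.022$, except with probability $e^{-cs}$ we have
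$$V_I\ge\#\{i\in I:g_i\le-2\}\ge s/100.$$

Now let $|S|\le2\delta s$. Let $x'$ be the orthogonal projection of $g$ onto the subspace $\{x:x_S=0,\ A(z)(a\circ x)=0\}$. Its codimension is at most $2\delta s+D+1\le3\delta s$. Also $\|a\|^2\le2b$, so the bound on the expected maximum of Gaussians gives
$$\mathbb E\|a\circ x'\|_\Phi\le\|a\|\sqrt{2H}\le4\mu/\sqrt\delta.$$
Evaluating $2Q$ at $x'$ shows that $\mathbb EV_S\le(3\delta+8\sqrt\delta)s\le s/1600$.

The quantity $\sqrt{V_S}$ is an infimum of 1-Lipschitz functions of $g$. Gaussian concentration therefore gives $\Pr(V_S\ge s/100)\le e^{-s/400}$. For small $\delta$ there are at most $e^{s/800}$ such sets $S$. So, outside a further event of probability $e^{-s/800}$, all of them have $V_S<V_I$.

Deleting slack constraints does not change the value of a convex program. Hence more than $2\delta s$ coordinates in $I$ have $x_i=-1$. At most $2/b\le\delta s$ of these have $w_i>b$. The others have $a_i=w_i$, and their weights become zero. This proves the claim.

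**All levels at a fixed $z$.** By (3) and the appended row, $\sum_iw_i$ stays within $P^{-4}$ of 1, so the claim can be iterated. At the end $|I|\le k/2$, and at most $1/b\le k/2$ other weights are nonzero. Thus, with probability at least $1-e^{-ck}$, the vector $\tilde w(z)$ has at most $k$ nonzero entries and
$$\|A(z)(\tilde w(z)-\bar w)\|\le P^{-4},\qquad\|\tilde w(z)-\bar w\|_\Phi\le C\mu\log n. \tag{4}$$

**Dependence on $z$.** With probability at least $3/4$, every Gaussian used has norm at most $2\sqrt n$. On this event $Q(x)\le Q(0)$ gives $\|x\|\le4\sqrt n$ for every $(a,z)$. At such $x$, the gradient
$$\nabla Q(x)=x-g+\frac{\delta s}\mu\,a\circ\nabla\psi(a\circ x)+2P^{10}\,a\circ\big(A(z)^\top A(z)(a\circ x)\big)$$
is $P^C$-Lipschitz in $(a,z)$.

If $x$ and $x'$ minimize 1-strongly convex functions $Q$ and $Q'$ over the same convex set, then $\|x-x'\|\le\|\nabla Q(x')-\nabla Q'(x')\|$. So each level is $P^C$-Lipschitz in $(w,z)$, and $\tilde w$ is $P^{C\log n}$-Lipschitz on $Z$.

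Take a net of $Z$ with mesh $P^{-6}$ divided by this Lipschitz constant. Its cardinality is $\exp(O(D\log n\log P))$. By the hypothesis on $k$ and a union bound, some choice of the Gaussians gives the Lipschitz bound together with sparsity and (4) at every net point. Fix this choice.

**Exact sparsity.** Define $w(z)$ by subtracting $P^{-6}$ from every entry of $\tilde w(z)$, taking positive parts and normalizing the sum to 1. Let $z'$ be a nearest net point. Since $\|\tilde w(z)-\tilde w(z')\|\le P^{-6}$, the support of $w(z)$ lies in that of $\tilde w(z')$. The normalizing sum is $1+O(P^{-4})$. Hence $w$ is continuous and $\|w(z)-\tilde w(z')\|_1\le CP^{-4}$. Both required bounds follow from (4) at $z'$ and the bounds on $A$. ∎

### B.4 Proof of Theorem 4

For a small constant $c_1$, let
$$r=\Big\lfloor c_1\sqrt{k/(d\ell^3)}\Big\rfloor,\qquad m_0=\big\lfloor c_1k/(d\ell^2)\big\rfloor.$$
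With suitable constants in the theorem, $r\ge1$ and $R\le rm_0$. Consider a round of at most $R$ steps that starts at time $t$ and ends by time $M$. Place checkpoints at times $t,t+r,\dots,t+(m-1)r$, so that they cut the round into segments of at most $r$ steps. Here $m\le\min\{m_0,M\}$.

Let $Z=\Omega^m$. For $z=(z_0,\dots,z_{m-1})$, let the $i$th column of $A(z)$ stack the vectors $\nabla f_i(z_0),\dots,\nabla f_i(z_{m-1})$. Then $\|A(z)\|\le G\sqrt{mn}$, the map $A$ is $\sqrt n$-Lipschitz, and $Z$ has radius $MG\sqrt m$. All three numbers are at most $P$. Lemma 5 applies with $D=md$ and $H=Cd\ell$. It gives a continuous $w:Z\to\mathcal W_k$ with
$$\mathrm{Err}(w(z),z_j)\le\frac1{20}\ \text{ for all }j,\qquad\|w(z)-\bar w\|_\Phi\le C\sqrt{d\ell^3/k}\le\frac1{8r}.$$

Let $\Psi(z)$ list the iterates at the checkpoint times when gradient descent runs on $F_{w(z)}$ from $\theta_t$. The map $\Psi$ is continuous and sends the compact convex set $Z$ into itself. By Brouwer's theorem it has a fixed point $z^*$.

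Use the weights $w(z^*)$ in this round. Then $\theta_{t+jr}=z_j^*$, so every segment satisfies Lemma 8. Repeating this in each round gives (1). ∎

### B.5 Proof of Lemma 7

We build a normalized instance and rescale it at the end. Write $\theta=(x,y,u)$. The scalar $x$ is a clock, $y\in\mathbb R^q$ records the imbalance, and $u$ holds an amplified encoding of $y$. Let $K\ge100$ be a large absolute constant, and put
$$\gamma=\frac1{qa^3},\qquad s=e^{-10a}.$$

**An encoding.** Draw $\omega_1,\dots,\omega_p$ uniformly from $[-8/\gamma,8/\gamma]^q$, and define the unit vector
$$U(y)=p^{-1/2}\big(\cos\langle\omega_l,y\rangle,\ \sin\langle\omega_l,y\rangle\big)_{l\le p}.$$
The inner product $\langle U(y),U(y')\rangle$ is the average of $\cos\langle\omega_l,y-y'\rangle$. Its expectation is at most $1/8$ when $\|y-y'\|_\infty\ge\gamma$. As a function of $y-y'$, it is $(8q/\gamma)$-Lipschitz in the maximum norm. Hoeffding's inequality on a net of size $(Cq/\gamma)^q$ gives a choice with $p=O(q\log(qa))$ and
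$$\langle U(y),U(y')\rangle\le\tfrac12\quad\text{whenever }y,y'\in[-1,1]^q,\ \|y-y'\|_\infty\ge\gamma. \tag{5}$$
Fix this choice, and let $u\in\mathbb R^{2p}$. The first two derivatives of $U$ have norm at most $\Lambda=64q/\gamma^2\le e^{4a}$.

**A decoder.** Fix a smooth nondecreasing function $S$ that equals 0 on $(-\infty,1/4]$ and 1 on $[3/4,\infty)$. Put $\chi(v)=1-S(\|v\|-1)$. For $b\in[q]$, define
$$\mathcal K_b=\{v:\langle v,U(y)\rangle\le0.6\text{ for all }y\in[-1,1]^q\text{ with }y_b\ge\gamma\},$$
$$\beta_b(v)=\chi(v)\,S\big(\mathrm{dist}(v,\mathcal K_b)^2/0.09\big).$$
The squared distance to a closed convex set has a 2-Lipschitz gradient. So $\nabla\beta_b$ is bounded and Lipschitz with absolute constants. By (5), for $y\in[-1,1]^q$ and $\|v-U(y)\|<0.1$,
$$\beta_b(v)=1\ \text{ if }y_b\ge\gamma,\qquad\beta_b(v)=0\ \text{ if }y_b\le0. \tag{6}$$

**The losses.** Let $x_j=7Ka(j-1)$ and $\sigma_j=(x-x_j)/(Ka)$. For $m\in\{0,2,4\}$, the window
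$$W_m(\sigma)=S(\sigma-m)\,(1-S(\sigma-6))$$
vanishes outside $(m,7)$ and equals 1 on $[m+1,6]$. Define
$$H_m(r)=\int_0^r\min(t,m)\,dt,\qquad V(r)=2\int_0^r\max\{0,\min(t,1,a+1-t)\}\,dt,$$
so that $0\le V\le2a$. Let $\zeta(0)=0$ and $\zeta'(x)=-1+S(x-x_{J+2})$. With $e_b$ the standard basis of $\mathbb R^q$, put
$$z_i^j=e_{h_j(i)}-\frac1n\sum_{i'}e_{h_j(i')}.$$
The loss of example $i$ is
$$\begin{aligned}f_i={}&\zeta(x)+H_2(\|y\|)+H_1(\|u\|)\\&-\sum_{j\le J}W_0(\sigma_j)\,\langle z_i^j,y\rangle\,\chi(y/2)&&\text{(read)}\\&-\sum_{j\le J}W_2(\sigma_j)\Big(V(\|u\|)+s\langle U(y),u\rangle\,\chi\big(u/(3a)\big)\Big)&&\text{(amplify)}\\&-\sum_{j\le J}W_4(\sigma_j)\,a^2\sum_bz^j_{i,b}\,\beta_b(u/a).&&\text{(well)}\end{aligned}$$

At most one index $j$ contributes at any point, and $\|z_i^j\|_1\le2$. Each derivative of a window gains a factor $1/(Ka)$, and each derivative of $\beta_b(u/a)$ gains a factor $1/a$. Also $as\Lambda\le1$. Hence every $f_i$ is $L_0$-smooth and $L_0a$-Lipschitz, for an absolute constant $L_0\ge10$ that does not depend on $K$. A step of size $\eta\le1/L_0$ therefore moves $\theta$ by at most $a$ and does not increase $F_w$.

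For large $K$, the read and amplify terms together contribute at most $1/2$ to $|\partial_xf_i|$. The read and well terms cancel in $F$, since $\sum_iz_i^j=0$. Thus
$$\partial_xF\le-\tfrac12\ \text{ for }x\le x_{J+1},\qquad F(0)-\inf F\le15KaJ. \tag{7}$$
Property 2 follows from the supports of the windows.

**An invariant region.** Every run from the origin keeps $\|y\|\le2$ and $\|u\|\le3a$. Indeed, inside this region the next $y$ is a convex combination of $y$ and a vector of norm at most $\sqrt2+3as\Lambda\le2$. If $\|u\|\le2a$, the next norm is at most $3a$. If $2a\le\|u\|\le3a$, the only forces on $u$ are an inward unit force and a force of norm at most $s$.

**Following a round.** Suppose a round violates property 3 for some $j$. Write $\sigma=\sigma_j$, and put
$$y^*=\sum_iw_iz_i^j,\qquad v^*=U(y^*),\qquad r=\|u\|,\qquad\hat u=u/r.$$
Then $y^*\in[-1,1]^q$, its entries sum to zero, and $\|y^*\|_1=\mathrm{imb}_{h_j}(w)\ge\tau$.

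Follow the iterates after the last visit to $\sigma\le0$ that precedes the first visit to $\sigma\ge7$. Measure time by the sum of step sizes. For $0<\sigma\le4$, a step increases $x$ by between $\eta/2$ and $3\eta/2$. So each of the intervals $[1,2]$, $[2,3]$ and $[3,4]$ takes time at least $Ka/2$.

*Phase 1: $\sigma\in[1,2]$.* Each step multiplies $y-y^*$ by $1-\eta$ and reduces $r$ by $\eta\min(r,1)$. At the end of the phase,
$$\|y-y^*\|\le4e^{-Ka/2}\le s/100,\qquad r\le e^{4a-Ka/2}\le s/100.$$
From then on, while $\sigma\le6$, the extra force on $y$ has norm at most $3as\Lambda$. Thus $\|y-y^*\|\le3as\Lambda$, and
$$\|U(y)-v^*\|\le3as\Lambda^2\le0.01. \tag{8}$$

*Phase 2: $\sigma\in[2,3]$.* Throughout $[2,4]$ the update has the form
$$u\leftarrow\kappa u+\eta sW_2(\sigma)U(y),\qquad1-\eta\le\kappa\le1+\eta,$$
and $\kappa\le1$ while $W_2\le1/2$. Unrolling shows that $u$ is a positive multiple of
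$$u^{\rm old}+\sum_t\alpha_tU(y_t),$$
where $u^{\rm old}$ is the value at the end of Phase 1. Here $\alpha_t\ge0$ equals $\eta_tsW_2$ divided by the product of the factors $\kappa$ up to step $t$.

For large $K$, the run spends time at least 4 with $W_2\in[1/4,1/2]$. Hence $\sum_t\alpha_t\ge s\ge100\|u^{\rm old}\|$ by the end of this phase. By (8), $u$ is then a positive multiple of a vector within $0.02$ of $v^*$. So $\|\hat u-v^*\|\le0.04$ from this point through the first iterate with $\sigma>4$. Also $r\le a+2$ throughout, because the net force is inward when $r\ge a+1$.

*Phase 3: $\sigma\in[3,4]$.* Now $W_2=1$ and $\langle\hat u,U(y)\rangle\ge1/2$. While $r\le a$, each step increases $r$ by at least $\eta(\min(r,1)+s/2)$. So $r$ reaches $a$ within time $2\log(2/s)+a+4\le Ka/2$.

The radial force has magnitude at most 1. It is a unit outward force on $[a-1,a]$ and a unit inward force on $[a+1,a+2]$. The interval $r\in[a-1,a+2]$ is therefore invariant under any additional force of norm at most $1/2$.

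*Phase 4: $\sigma\in[4,5]$.* Suppose $r\in[a-1,a+2]$ and $\|\hat u-v^*\|\le0.06$, as holds on entry. Then $\|u/a-v^*\|<0.1$, and (6) gives
$$\sum_by_b^*\,\beta_b(u/a)\ge\tau/2-q\gamma\ge\tau/4. \tag{9}$$
Only indices with $0<y_b^*<\gamma$ contribute to the gradient of this sum. So the well exerts a force of norm at most $Caq\gamma=C/a^2$ on $u$, and $r$ stays in its interval.

The well pushes $x$ forward, because $W_4$ is nondecreasing here. The phase thus lasts for time at most $2Ka+1$. During that time $\hat u$ moves by at most
$$(2Ka+1)\,\frac{2(s+C/a^2)}{a-2}\le0.01,$$
using $a\ge K^2$. By induction, the supposition holds through the first iterate with $\sigma\ge5$.

*The well cannot be left.* That iterate has $\sigma\le6$, so $W_4=1$. By (9) and $a\tau\ge K^2$, it satisfies
$$F_w\le-x_j+2a-a^2\tau/4\le-x_j-9Ka.$$
The first iterate with $\sigma\ge7$ has $\sigma\le8$. The only window that can be active there is a read window, so
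$$F_w\ge-x_j-8Ka-5.$$
This contradicts the fact that $F_w$ does not increase during the round. Property 3 follows.

**Rescaling.** Replace $f_i(\theta)$ by
$$\frac{16\epsilon^2L_0}{L}\,f_i\Big(\frac{L\theta}{4\epsilon L_0}\Big),$$
and rescale the levels $x_j$ accordingly. The new losses are $L$-smooth and $4\epsilon L_0a$-Lipschitz. Steps of size at most $1/L$ correspond to normalized steps of size at most $1/L_0$. By (7), $\|\nabla F\|\ge2\epsilon$ for $x\le x_{J+1}$. The initial gap is at most $240L_0KaJ\epsilon^2/L$, which is at most $\Delta$ for small $c$. Finally, pad with unused coordinates up to dimension $d$. ∎

### B.6 Proof of Theorem 6

Each part applies Lemma 7 and uses $J+1\ge cT/a$. If $J=0$, the corresponding bound is trivial.

**Deterministic causal rules.** Take $q=2$ and $\tau=1$, so $a$ is constant. Suppose that after $j-1$ rounds all iterates have $x\le x_j$. By property 2, the next weights $w$ depend only on $h_1,\dots,h_{j-1}$. Let $h_j$ give label 1 to the support of $w$ and label 2 to all other examples. The imbalance is at least $2(1-k/n)\ge1$, so round $j$ keeps $x<x_{j+1}$. Hence $J$ rounds do not suffice, and $N_{\rm det}\ge cT$.

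**Random labelings.** Let $g=\lfloor c\bar d/\log k\rfloor\ge1$, $q=2g$ and $\tau=\sqrt{g/k}/3200$. Then $a\le C\sqrt{k/\bar d}\log k$, and the conditions of Lemma 7 on $d$ and $G$ hold.

Split $[n]$ into $g$ fixed groups whose sizes differ by at most one. A random labeling assigns to example $i$ the pair consisting of its group and an independent uniform sign $\xi_i$. We claim that, for fixed $w\in\mathcal W_k$ and $m$ independent labelings,
$$\Pr\Big(\max_{j\le m}\mathrm{imb}_{h_j}(w)<2\tau\Big)\le e^{-3mg/512}. \tag{10}$$

Each group has $\bar w$-mass at least $1/(2g)$. If at least half of the groups have $w$-mass below $1/(4g)$, every imbalance is at least $1/8$, and (10) holds.

Otherwise, at least $g/4$ groups have both $w$-mass at least $1/(4g)$ and at most $4k/g$ support points. In such a group, the numbers $w_i-1/n$ sum to at least $1/(8g)$ over the support, because $n\ge32k$. Their Euclidean norm over the group is therefore at least $1/(16\sqrt{gk})$. The Paley–Zygmund inequality gives
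$$\Pr\Big(\Big|\sum_{i\in\text{group}}\xi_i(w_i-1/n)\Big|\ge\frac1{32\sqrt{gk}}\Big)\ge\frac3{16}.$$
The absolute value here is a lower bound on the group's contribution to the imbalance.

These events are independent across groups and labelings. By the Chernoff bound, at least $mg/50$ of them occur, except with probability $e^{-3mg/512}$. Some labeling then has at least $g/50$ of them, and its imbalance is at least $2\tau$. This proves (10).

For any run, put $j_0=0$. Let $j_\nu$ be the first index after $j_{\nu-1}$ whose labeling has imbalance at least $\tau$ for the weights of round $\nu$. We extend the sequence of labelings beyond $J$ for this definition only. By Lemma 7, as long as $j_\nu\le J$, all iterates of the first $\nu$ rounds have $x<x_{j_\nu+1}$. Success within $N$ rounds thus requires $j_\nu>J$ for some $\nu\le N$.

**Randomized causal rules.** Draw the labelings independently. While $j_{\nu-1}\le J$, the weights of round $\nu$ depend only on the rule's randomness and on $h_1,\dots,h_{j_{\nu-1}}$. The index $j_{\nu-1}$ is a stopping time, so the later labelings are fresh. By (10) with $m=1$, the increment $j_\nu-j_{\nu-1}$ has conditional mean at most $C$.

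By Markov's inequality, the success probability averaged over instances is at most $CN/(J+1)$. Hence $N_{\rm rand}\ge cT/a$.

**Unrestricted rules.** The set $\mathcal W_k$ has a $\tau$-net in the norm $\|\cdot\|_1$ of size at most $n^k(3/\tau)^k$. Imbalance is 1-Lipschitz in that norm. Take $m=\lceil C(k/g)\log n\rceil$. By (10) and a union bound, there are $m$ labelings such that every $w\in\mathcal W_k$ has imbalance at least $\tau$ under one of them.

Repeat these labelings periodically. Then $j_\nu-j_{\nu-1}\le m$ for every choice of weights, so $N_{\rm any}\ge cT/(am)$. Substituting the bounds on $a$ and $m$ completes the proof. ∎

### B.7 Proofs of Theorem 1 and Corollary 2

**Theorem 1.** The lower bounds are Theorem 6.

By Carathéodory's theorem, $d+1$ examples match the current gradient exactly. Selecting them at every step and applying Lemma 8 with $r=1$ gives $N_{\rm det}\le M$. This also gives the other two upper bounds when $k<Cd\ell^3$.

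For larger $k$, Theorem 3 with $B=\lfloor k/(4d+4)\rfloor$ and Theorem 4 give
$$N_{\rm rand}\le1+CT(d\ell/k)^{1/2},\qquad N_{\rm any}\le1+CT(d/k)^{3/2}\ell^{7/2}.\qquad∎$$

**Corollary 2.** If $k\ge CdT^{2/3}\ell^3$, then $R\ge M$ in Theorem 4, so one round suffices.

If $k\ge Cd\ell G^2/\epsilon^2$, let $w$ be the empirical distribution of $k$ independent uniform examples. Hoeffding's inequality on the nets of B.1 shows that, with positive probability, $\mathrm{Err}(w,\theta)\le\epsilon/2$ on all of $\Omega$. Summing (2) then gives (1). This proves part 1.

Under the assumptions of part 2, the condition on $G$ in Theorem 6 holds. That theorem gives $N_{\rm any}\ge c'T(d/k)^{3/2}/\ell^3$ for an absolute constant $c'$. This exceeds 1 when the constant $c$ in part 2 is small enough. ∎
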